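# A worst-case trade-off between communication rounds and volume for stencil systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *s*-step methods save communication rounds by exchanging deeper halos. In this paper we study what any linear solver must pay for such a saving. We consider matrices with a $3^d$-point stencil, arbitrary real coefficients and condition number at most $\kappa$, on a grid of dimension $d\ge2$ divided into boxes of side $L$, one per processor. Let $h$ be the total size of one halo layer and $\varepsilon\le1/\kappa$ the relative accuracy. Put $k=\sqrt\kappa\ln(1/\varepsilon)$ for symmetric positive definite matrices and $k=\kappa\ln(1/\varepsilon)$ for general ones. For large $\kappa$ and a grid of side at least $k$, we prove that every solver with $T$ rounds, $k/L\le T\le\sqrt k$, sends $\Omega(hk/T)$ bits in the worst case. Randomization and unlimited local computation are allowed. An overlapping Schwarz method attains this bound up to the word length, once $T$ exceeds a constant multiple of $k/L$ and of $\ln(1/\varepsilon)$. Finally, suppose that each round carries $O(h)$ words, $L\ge4\sqrt k$, and the grid size and $1/\varepsilon$ are polynomial in $\kappa$. Then the optimal number of rounds is $\kappa^{1/4}$ in the definite case and $\kappa^{1/2}$ in the general case, up to logarithmic factors.

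*Keywords:* Iterative methods; *s*-step; Communication lower bounds; Stencil matrices

## 1. Introduction

A parallel linear solver pays for communication in two ways: through the number of times that the processors wait for each other, and through the amount of data that they exchange. We call these quantities rounds and volume. In a gradient method on a grid, each iteration requires the exchange of a halo, that is, of the unknowns next to the boundaries between processors. Thus $k$ iterations with a halo of size $h$ take about $k$ rounds and $hk$ words.

The *s*-step methods of Chronopoulos and Gear [1] group $s$ iterations into one. Alvarez-Dios, Cabaleiro and Casal [2] extended them to a family of gradient methods, some of which converge for every nonsingular matrix. Together with halos of depth $s$ [3], these methods divide the number of rounds by $s$, while the volume remains of order $hk$.

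Our aim is to determine how far communication can be reduced when the algorithm is not required to be a Krylov method at all. We work with stencil matrices having arbitrary real coefficients, distributed by boxes of side $L$, and $k$ denotes the classical iteration bound. For large condition number $\kappa$, accuracy $\varepsilon\le1/\kappa$ and a grid of side at least $k$, we show that every solver with $T$ rounds and $B$ bits satisfies, in the worst case,

$$T\,B\ \ge\ c\,h\,k\qquad\text{if } k/L\le T\le\sqrt k. \tag{1}$$

In this range, dividing the rounds by $s$ therefore costs, up to a constant, one bit for each point of a halo of depth $s$. No preconditioner, coarse space or compression scheme avoids this cost, if the communication of its setup is counted. The bound is sharp up to the word length when $T$ also exceeds a constant multiple of $k/L$ and of $\ln(1/\varepsilon)$.

Section 2 fixes the model and reviews earlier work. Section 3 describes an overlapping method and estimates its cost. Section 4 contains the main argument, a lower bound for products of orthogonal matrices held by two processors. In Section 5 these products are embedded in stencil systems, which proves (1). Section 6 gives the particular cases in which the two bounds meet, and Section 7 the conclusions.

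## 2. Background

We write $\|\cdot\|$ for the 2-norm, $O(m)$ for the orthogonal group and $P_S$ for the orthogonal projector onto a subspace $S$. The letters $c,C$ denote positive constants which depend at most on the dimension $d\ge2$. In Sections 4 and 5 they are absolute.

The unknowns are the $n=M^d$ points of $\{1,\dots,M\}^d$, with the maximum distance. This grid is divided into boxes of side $L$, where $M/L\ge2$ is an integer. We set

$$h=n/L,$$

which is, up to constants, the number of points adjacent to another box. A *stencil matrix* is a real matrix whose entries vanish between points at distance greater than one.

We consider systems $Ax=b$ with a stencil matrix and

$$\|A\|\le1,\qquad\|A^{-1}\|\le\kappa,\qquad\|b\|=1, \tag{2}$$

and denote the solution by $x^*$. In the *definite case* $A$ is also symmetric positive definite, and we put $\sigma=\sqrt\kappa$. In the *general case* we put $\sigma=\kappa$. Throughout the paper,

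$$\kappa\ge10^4,\qquad0<\varepsilon\le1/\kappa,\qquad k=\sigma\ln(1/\varepsilon),\qquad w=\lceil\log_2(n/\varepsilon)\rceil .$$

A word consists of $O(w)$ bits.

**Definition 2.1.** A *solver with $T\ge1$ rounds and volume $B$* has one processor per box. Each processor knows the parameters above, a common random seed, and the rows of $A$ and entries of $b$ in its box. In each round every processor broadcasts a binary message. This is an arbitrary measurable function of its data and of the previous rounds, and it is self-delimiting given those rounds and the seed. The total length of all messages never exceeds $B$. At the end each processor outputs its part of a vector $\hat x$. For every system in the case considered,

$$\|\hat x-x^*\|\le\varepsilon\|x^*\|\quad\text{with probability at least }9/10 .$$

A broadcast bit is counted only once, so lower bounds in this model apply to any network.

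The communication bounds of Ballard, Demmel, Holtz and Schwartz [4] concern the schedules of a prescribed set of operations. The closest result of that kind is due to Solomonik, Carson, Knight and Demmel [5], who obtain trade-offs between synchronization and volume for the dependency graph of a Krylov basis on a mesh. These results do not restrict a solver which performs other operations.

Lower bounds of order $k$ for the number of matrix–vector products, valid for randomized algorithms, are proved in [6,7]. They do not apply to processors which read their own entries. Arjevani and Shamir [8] obtain a bound of order $k$ on the rounds needed to minimize a distributed quadratic function, under a structural assumption on the vectors computed. Without that assumption they treat a single round. Unconditional bounds for many rounds are classical for pointer chasing [9], of which Section 4 is a linear analogue. To our knowledge, no unconditional trade-off such as (1) has been published for stencil systems.

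We denote entropy and mutual information, in nats, by $H$ and $I$, and relative entropy by $\mathrm{KL}$. Three known facts will be used.

**(F1)** (Donsker–Varadhan; see [10].) For probability measures $\mathbb P,\mathbb Q$ and bounded $f$,
$$\mathbb E_{\mathbb P}f\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln\mathbb E_{\mathbb Q}e^f .$$
In particular, $\mathbb Q(\mathcal E)\le e^{-\lambda}$ implies $\mathbb P(\mathcal E)\le(\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln2)/\lambda$.

**(F2)** (See [6, Theorem 3.1].) Let $U\in O(m)$ be Haar distributed. Suppose that a procedure with independent randomness has adaptively requested products $Uz$, with vectors $z$ spanning $E$. Given its history, $U$ restricted to $E^\perp$ is a uniformly distributed isometry onto $(UE)^\perp$.

**(F3)** (See [11, Chapter 5].) Let $U$ be uniform on one connected component of $O(m)$, $m\ge3$, and let $f$ be $\Lambda$-Lipschitz for the Frobenius norm. Then
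$$\mathbb P(|f(U)-\mathbb Ef(U)|\ge u)\le2e^{-cmu^2/\Lambda^2}.$$

## 3. The method with overlap *s*

As in [2], we describe the method by a definite matrix $N$ and a preconditioner $K$. We take $N=A$, $f=b$ in the definite case, and $N=A^\top A$, $f=A^\top b$ in the general case.

The preconditioner is the additive Schwarz operator of Dryja and Widlund [12,13]. Overlapping schemes for general definite matrices on graphs are also studied in [14]. The method is therefore classical. What we need is its cost for arbitrary stencil coefficients.

First the processors round the entries of $A$ and $b$ to multiples of $\eta=2^{-Cw}$, with $C$ large. This changes $x^*$ by at most $\varepsilon/3$, and we keep the same notation for the rounded system. The spectrum of $N$ then lies in $[\sigma^{-2}/2,2]$, and $N$ only couples points at distance at most two.

Let $s$ be an integer with $1\le s\le\min\{\sigma,L/4\}$. Let $\Omega_i$ consist of the grid points within distance $s$ of box $i$, and let $\Gamma_i$ consist of the points outside $\Omega_i$ within distance two of it. If $R_i$ is the restriction to $\Omega_i$, we define

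$$K_i=R_i^\top(R_iNR_i^\top)^{-1}R_i,\qquad K=\sum_iK_i,\qquad F_i=\mathbf 1_{\Gamma_i}NK_i .$$

Then

$$NK_i=\mathbf 1_{\Omega_i}+F_i,\qquad\sum_i|\Gamma_i|\le Ch. \tag{3}$$

**Lemma 3.1.** *The spectrum of $KN$ lies in $[\alpha,\beta]$, where $\alpha=cs^2/\sigma^2\le1$ and $\beta=2^d$.*

**Proof.** Colour the boxes by the parities of their $d$ indices. Sets $\Omega_i$ of the same colour are at distance at least three, so vectors supported on them are $N$-orthogonal. Hence $KN$ is a sum of $2^d$ $N$-orthogonal projectors, which gives the upper bound.

For the lower bound we use the IMS localization identity [15]. Let $\theta$ be a function on the grid with Lipschitz constant at most $1/s$. The matrix
$$(\cos\theta)N(\cos\theta)+(\sin\theta)N(\sin\theta)$$
has entries $N_{xy}\cos(\theta(x)-\theta(y))$, so it differs from $N$ by at most $C/s^2$ in norm. Both summands are positive semidefinite. With $\|u\|_N^2=\langle u,Nu\rangle$, we obtain

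$$\|u\cos\theta\|_N^2,\ \|u\sin\theta\|_N^2\ \le\ \|u\|_N^2+Cs^{-2}\|u\|^2. \tag{4}$$

In each coordinate, take $\theta$ equal to $0$ on the odd intervals of length $L$ and to $\pi/2$ on the even ones, except for a linear transition of width $2s$ centred at each junction. The products of one factor $\cos^2\theta$ or $\sin^2\theta$ per coordinate form a partition of unity, with one function $\chi$ for each colour. Each $\chi u$ splits into $N$-orthogonal pieces $u_i$ supported on the sets $\Omega_i$ of that colour. Applying (4) $2d$ times for each colour gives

$$u=\sum_iu_i,\qquad\sum_i\|u_i\|_N^2\le C\sigma^2s^{-2}\|u\|_N^2 .$$

By the Cauchy–Schwarz inequality,
$$\|u\|_N^2=\sum_i\langle u_i,NK_iNu\rangle\le\Big(\sum_i\|u_i\|_N^2\Big)^{1/2}\langle u,NKNu\rangle^{1/2},$$
and the lower bound follows. □

Let $f_i$ agree with $f$ on box $i$ and vanish elsewhere, and put

$$G=\frac{(\beta+\alpha)I-2NK}{\beta-\alpha},\qquad\vartheta=\frac{\sqrt\beta-\sqrt\alpha}{\sqrt\beta+\sqrt\alpha}.$$

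**Algorithm 3.1** (*Overlap $s$*). Every transmitted number is rounded to a multiple of $\eta$, and the sender also uses the rounded value.

1. Each processor sends its rows of $A$ and entries of $b$ within distance $s+1$ of another box.
2. Processor $i$ sends $F_if_i$. Set $y_{-1}=0$ and $y_0=-\sum_iF_if_i$.
3. **For** $j=0,\dots,\nu-1$ **Do**: processor $i$ sends $F_iy_j$, and $y_{j+1}=2Gy_j-y_{j-1}$ is formed by means of (3). **EndFor**
4. Set $y=4(\sqrt\alpha+\sqrt\beta)^{-2}\sum_{j=0}^\nu\vartheta^jy_j$.
5. Processor $i$ sends the entries of $K_i(f_i+y)$ in $\Omega_i$ outside its own box. The output is $\hat x=\sum_iK_i(f_i+y)$.

**Theorem 3.1.** *Let $1\le s\le\min\{\sigma,L/4\}$ and $\nu=\lceil Ck/s\rceil$, with $C$ large enough. In both the definite and the general case, Algorithm 3.1 is a deterministic solver with*

$$T=O(k/s),\qquad B=O\big(wh\,(s+k/s)\big).$$

*Its first and last rounds carry $O(hs)$ words, and every other round carries $O(h)$ words.*

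**Proof.** After step 1, processor $i$ knows $K_i$, $F_i$ and $f_i$. The number of transmitted values follows from (3) and from the sizes of the overlaps.

Suppose first that the messages are exact. By (3), $f-N\hat x=y_0-NKy$, so the choice $y=(NK)^{-1}y_0$ would give the solution. We have $y_j=\mathcal U_j(G)y_0$, where $\mathcal U_j$ is the Chebyshev polynomial of the second kind. The generating function of these polynomials gives

$$(NK)^{-1}=\frac4{(\sqrt\alpha+\sqrt\beta)^2}\sum_{j\ge0}\vartheta^j\,\mathcal U_j(G).$$

By Lemma 3.1, $N^{-1/2}GN^{1/2}$ is symmetric with spectrum in $[-1,1]$. Hence $\|\mathcal U_j(G)\|\le2\sigma(j+1)$. Also $\|K\|\le C\sigma^2$ and $\|y_0\|\le C\sigma^2$, because the sets $\Omega_i$ have bounded overlap. Since $1-\vartheta\ge cs/\sigma$, the error in $\hat x$ is at most

$$C\sigma^5\sum_{j>\nu}(j+1)\vartheta^j\le C\sigma^7\vartheta^{\nu/2}\le\varepsilon/3 .$$

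Here we used $\sigma\le1/\varepsilon$.

A rounding error introduced in $y_i$ reaches $y_j$ multiplied by $\mathcal U_{j-i}(G)$. The total effect of rounding is therefore at most $\eta$ times a fixed polynomial in $n,\sigma,\nu$. This is below $\varepsilon/3$ for a suitable constant in the definition of $\eta$. The transmitted values are bounded by a polynomial of the same kind, so $O(w)$ bits suffice for each. Since the original solution satisfies $\|x^*\|\ge1$, the theorem follows. □

## 4. Products of orthogonal matrices held by two processors

We now consider an auxiliary problem. Let $U_{a,j},V_{a,j}$, for $1\le a\le r$ and $1\le j\le g$, be independent Haar matrices in $O(m)$, with $g\ge2$. The first processor holds the family $X=(U_{a,j})$, and the second holds $Y=(V_{a,j})$. Starting from the first coordinate vector $v_{a,0}$, define

$$v_{a,j}=V_{a,j}U_{a,j}v_{a,j-1}.$$

The processors run a deterministic protocol with $T\ge1$ rounds and volume $B$. Let $\Pi_t$ be the transcript of the first $t$ rounds and $\Pi=\Pi_T$, so that $H(\Pi)\le B$. The first processor outputs vectors $\hat v_a$, and we suppose that

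$$\frac1r\sum_a\mathbb E\|\hat v_a-v_{a,g}\|^2\le0.41. \tag{5}$$

In this section we assume $m\ge C_1\ln(2T)$, where $C_1$ is a sufficiently large constant.

We shall show that a typical pair of factors costs either a fixed amount of delay or $cm^2$ bits. Two difficulties must be overcome. The transcript makes the matrices of one processor dependent. For this we condition on the earlier inputs of one processor and the later inputs of the other, as in direct sum arguments [16]. Moreover, a vector may be revealed gradually, or up to a short list of candidates. For this we supply an observation with Gaussian noise, an idea from stochastic localization [17,18].

Order the pairs $(a,j)$ lexicographically, and write $X_{<(a,j)}$ and $Y_{>(a,j)}$ for the corresponding subfamilies. Let $\xi\sim\mathcal N(0,I/m)$ be independent of $(X,Y)$.

**Definition 4.1.** For $j\ge1$ and $0\le t\le T$ we put

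$$e_{a,j}(t)=\mathbb E\,\big\|v_{a,j}-\mathbb E[v_{a,j}\mid X,\,Y_{>(a,j)},\,\Pi_t,\,v_{a,j}+\xi]\big\|^2 .$$

For $j\ge2$, the *delay* and the *information costs* of the pair $(a,j)$ are

$$\Delta_{a,j}=\sum_{t=0}^T\big(e_{a,j}(t)-e_{a,j-1}(t)\big),$$

$$I^U_{a,j}=I(U_{a,j};\Pi\mid X_{<(a,j)},Y_{>(a,j)}),\qquad I^V_{a,j}=I(V_{a,j};\Pi\mid X,Y_{>(a,j)}).$$

When a pair with $j\ge2$ is fixed, we omit its indices and write

$$v=v_{a,j-1},\qquad R=(X_{<(a,j)},Y_{>(a,j)}),\qquad Z=v+\xi,\qquad Z'=VUZ,$$

$$\varphi_t=\mathbb E[v\mid X,R,V,Z,\Pi_t],\qquad z_t=\mathbb E[VUv\mid X,R,Z',\Pi_t].$$

**Lemma 4.1.** *The following statements hold.*

(a) $e_{a,j}(t)-e_{a,j-1}(t)=\mathbb E\|VU\varphi_t-z_t\|^2\ge0$ *for $j\ge2$.*

(b) $e_{a,j}(0)\ge0.49$ *for $j\ge1$.*

(c) $\sum_{a,j}\Delta_{a,j}\le r(T+1)$ *and* $\sum_{a,j}(I^U_{a,j}+I^V_{a,j})\le2B$.

(d) *At least $r(g-1)/12$ pairs with $j\ge2$ satisfy $e_{a,j-1}(T)\le0.45$.*

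**Proof.** (a) The vector $VU\xi$ has the law of $\xi$ and is independent of $(X,Y)$. Thus $e_{a,j}(t)=\mathbb E\|VUv-z_t\|^2$. The conditioning in $\varphi_t$ is finer than that in $z_t$, and under it the mean of $VUv$ is $VU\varphi_t$. The identity follows from Pythagoras' theorem.

(b) The vector $u=v_{a,j}$ is uniform on the sphere and independent of $(X,Y_{>(a,j)})$. By symmetry, its conditional mean is a multiple of $u+\xi$. Hence
$$e_{a,j}(0)\ge1-\mathbb E\,\frac{\langle u,u+\xi\rangle^2}{\|u+\xi\|^2},$$
and the right side tends to $1/2$ as $m\to\infty$.

(c) The first sum telescopes in $j$, and $0\le e_{a,j}(t)\le1$. Independence of the inputs gives $I^U_{a,j}\le I(U_{a,j};\Pi\mid X_{<(a,j)},Y)$. By the chain rule, each of the two information sums is at most $H(\Pi)$.

(d) By (a), $e_{a,j-1}(T)\le e_{a,g}(T)\le\mathbb E\|\hat v_a-v_{a,g}\|^2$. Now use (5), Markov's inequality and $1-41/45>1/12$. □

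In what follows we fix a pair with $j\ge2$ and put $p_t=\varphi_t-\varphi_{t-1}$. These are martingale differences with $\|p_t\|\le2$, and

$$\sum_{t=1}^T\mathbb E\|p_t\|^2=e_{a,j-1}(0)-e_{a,j-1}(T)\le1. \tag{6}$$

The inputs which produce a given transcript form a product set. Consequently

$$X\ \text{ and }\ (Y,\xi)\ \text{ are independent given }(R,\Pi_{t-1}). \tag{7}$$

Let $\tau_t$ be the message of the second processor in round $t$, and let $W_t=(R,\Pi_{t-1},\tau_t,Z)$. The variables $v,Z,V,\tau_t$ are functions of $(R,\Pi_{t-1},Y,\xi)$. The message of the first processor is a function of $(X,\Pi_{t-1})$. It follows from (7) that

$$p_t=\psi_t(W_t,V)$$

for a measurable function $\psi_t$ of norm at most two.

By (7), $V$ and $X$ are independent given $W_t$. They remain independent when we condition further on $UZ$, and then on $Z'=V(UZ)$. Thus the law of $V$ given $(X,R,Z,Z',\Pi_t)$ depends only on $(W_t,UZ,Z')$. We draw $V_t^*$ from this law, with fresh randomness, and set

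$$p_t^*=\psi_t(W_t,V_t^*),\qquad D_t=VUp_t-V_t^*Up_t^* .$$

**Lemma 4.2.** *With the preceding notation,*

(a) $\sum_{t=1}^T\mathbb E\|D_t\|^2\le8\Delta$;

(b) $\mathbb P\big(|\mathrm{tr}(V^\top V_t^*)|>m/2\text{ for some }t\big)\le C(I^V+m)/m^2$.

**Proof.** (a) Given $(X,R,Z,Z',\Pi_t)$, the two terms of $D_t$ are independent and identically distributed, while $z_t-z_{t-1}$ is fixed. Therefore

$$\mathbb E\|D_t\|^2\le2\,\mathbb E\|VUp_t-(z_t-z_{t-1})\|^2\le4\,\mathbb E\|VU\varphi_t-z_t\|^2+4\,\mathbb E\|VU\varphi_{t-1}-z_{t-1}\|^2 .$$

Sum over $t$ and apply Lemma 4.1(a).

(b) Let $\Xi=(X,R,Z,Z')$. The matrix $V$ is independent of $(X,R,Z)$. Given $\Xi$, it is therefore a Haar matrix conditioned on one product.

For a fixed $V_0\in O(m)$, the trace $\mathrm{tr}(V^\top V_0)$ is then a term of modulus at most one, plus a linear function of a Haar matrix in $O(m-1)$. This function has Lipschitz constant at most $\sqrt m$ and mean zero on both components. By (F3),
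$$\mathbb P\big(|\mathrm{tr}(V^\top V_0)|>m/2\ \big|\ \Xi\big)\le e^{-cm^2}.$$

The matrices $V_t^*$ are generated from $(\Xi,\Pi)$ alone. If $V$ were independent of $\Pi$ given $\Xi$, the event in (b) would thus have probability at most $Te^{-cm^2}\le e^{-cm^2/2}$. The relative entropy of the true law with respect to that one is

$$I(V;\Pi\mid\Xi)\le H(\Pi\mid X,R)-H(\Pi\mid X,R,V,Z)=I^V+I(Z;\Pi\mid X,R,V).$$

The last term is at most $I(Z;X,Y)\le\frac m2\ln2$, by the capacity bound for Gaussian noise. Now apply (F1). □

A small delay thus forces small vectors $D_t$. The next lemma shows that this is very unlikely if $U$ is still unknown on $p_t$.

**Lemma 4.3.** *There is an absolute constant $\gamma>0$ with the following property, for all large $m$. Let $U$ be a Haar matrix conditioned on its restriction to a subspace $E$ with $\dim E\le m/50$. Let $V,V^*\in O(m)$ and $p,p^*\in\mathbb R^m$ be fixed, with*

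$$|\mathrm{tr}(V^\top V^*)|\le m/2,\qquad\mathrm{dist}(p,E)\ge\|p\|/2>0 .$$

*Then*
$$\mathbb P\big(\|VUp-V^*Up^*\|\le\|p\|/4\big)\le e^{-2\gamma m}.$$

**Proof.** Let $u,u^*$ be the components of $p,p^*$ in $E^\perp$. Put $\rho^2=\|u\|^2+\|u^*\|^2$, $F=(UE)^\perp$ and $m'=\dim F\ge0.98m$. The vector $D=VUp-V^*Up^*$ is a constant vector plus $VUu-V^*Uu^*$, which has mean zero.

We have $\mathbb E[(Uu^*)(Uu)^\top]=\langle u,u^*\rangle P_F/m'$ and $|\mathrm{tr}(V^\top V^*P_F)|\le0.52m$. Hence

$$\mathbb E\|D\|^2\ge\rho^2-2|\langle u,u^*\rangle|\,\frac{0.52}{0.98}\ge0.46\rho^2 .$$

The function $\|D\|$ is $\sqrt2\rho$-Lipschitz in the free part of $U$. In a suitable basis it depends on only two columns, whose law is the same on both components of $O(m')$. By (F3), its variance is at most $C\rho^2/m$, so $\mathbb E\|D\|\ge0.6\rho$. A second application of (F3) gives $\mathbb P(\|D\|\le\rho/2)\le e^{-2\gamma m}$. Finally, $\rho/2\ge\|p\|/4$. □

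Given a subspace $S$, we say that a tuple $(Z,V,p,V^*,p^*)$ with $p\ne0$ is a *coincidence for $S$* if:

(i) $\dim S\le m/100$;

(ii) $\mathrm{dist}(p,\,S+\mathbb RZ)\ge\|p\|/2$;

(iii) $|\mathrm{tr}(V^\top V^*)|\le m/2$;

(iv) $\|VUp-V^*Up^*\|\le\|p\|/4$.

**Lemma 4.4.** *Let $1\le J\le m$ be an integer. There are an auxiliary random variable $\omega$, independent of all previous variables, and subspaces $S_1\subset\dots\subset S_T$, with $S_t$ a function of $(R,\Pi_{t-1},U,\omega)$, such that:*

(a) $\mathbb E\dim S_T\le J$;

(b) *if $\mathcal C_t$ is the event that $(Z,V,p_t,V_t^*,p_t^*)$ is a coincidence for $S_t$, then*
$$\sum_t\mathbb E\big[\|p_t\|^2\mathbf 1_{\mathcal C_t}\big]\le\frac{4(I^U+1)}{\gamma mJ};$$

(c) $\sum_t\mathbb E\|P_{S_t}p_t\|^2\le J/m$ *and* $\sum_t\mathbb E\langle p_t,Z\rangle^2\le1/m$.

**Proof.** Consider an observer who knows $(R,\Pi)$, has a private source of randomness $\omega$, and may request products with $U$. For $t=1,\dots,T$ in order, the observer performs $J$ trials $(t,1),\dots,(t,J)$. Each trial is as follows.

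- Draw a fresh copy $(\tilde\tau,\tilde Z,\tilde V)$ from the law of $(\tau_t,Z,V)$ given $(R,\Pi_{t-1})$, and compute $\tilde p$ by means of $\psi_t$.
- Accept the trial with probability $\|\tilde p\|^2/4$. If it is rejected, make no request.
- If it is accepted, request $U\tilde Z$. Generate $\tilde V^*$ and $\tilde p^*$ by the rule which defines $V_t^*$ and $p_t^*$. Then request $U\tilde p$ and $U\tilde p^*$.

Let $S_{t,i}$ be the span of all vectors submitted before trial $(t,i)$. Let $\zeta$ count the accepted trials whose tuple is a coincidence for the corresponding $S_{t,i}$. By (6), the expected number of accepted trials is at most $J/4$. Therefore $\mathbb E\dim S_{T,i}\le J$ for every $i$.

Let $\mathbb Q$ be the law in which $(R,\Pi)$ keeps its distribution, but $U$ is an independent Haar matrix. Conditions (i)–(iii) are decided before the last two requests of a trial. By (F2) and Lemma 4.3 with $E=S_{t,i}+\mathbb R\tilde Z$, each trial contributes to $\zeta$ with conditional $\mathbb Q$-probability at most $e^{-2\gamma m}$. Since $JT\le e^{\gamma m}$,

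$$\mathbb E_{\mathbb Q}e^{\gamma m\zeta}\le(1+e^{-\gamma m})^{JT}\le e .$$

The relative entropy of the true law of $(R,\Pi,U,\omega)$ with respect to $\mathbb Q$ is $I(U;R,\Pi)=I^U$. Thus (F1) gives

$$\mathbb E\zeta\le\frac{I^U+1}{\gamma m}. \tag{8}$$

Now return to the true law, and condition on $(R,\Pi_{t-1},U)$ and on the trials preceding $(t,i)$. By (7), the actual triple $(\tau_t,Z,V)$ has the same conditional law as the copy in that trial. The remaining entries of the two tuples are generated by the same rule. Hence

$$\mathbb E\zeta=\frac14\sum_{i=1}^J\sum_{t=1}^T\mathbb E\big[\|p_t\|^2\,\mathbf 1\{(Z,V,p_t,V_t^*,p_t^*)\text{ is a coincidence for }S_{t,i}\}\big].$$

Choose an index $i$ with the smallest inner sum and put $S_t=S_{t,i}$. This proves (a) and, by (8), also (b).

For (c), let $Q_l=P_{S_l}-P_{S_{l-1}}$, with $S_0=\{0\}$. Adding $\omega$ to the conditioning does not change $\varphi_t$. After this addition, both $Q_l$ and $Z$ are measurable at time $l-1$. Orthogonality of martingale differences and optimality of the conditional mean give

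$$\sum_{t\ge l}\mathbb E\|Q_lp_t\|^2\le\mathbb E\|Q_l(v-\varphi_{l-1})\|^2\le\mathbb E\|Q_l(v-Z)\|^2=\mathbb E\|Q_l\xi\|^2 .$$

Summing over $l$, we get
$$\sum_t\mathbb E\|P_{S_t}p_t\|^2\le\mathbb E\|P_{S_T}\xi\|^2 .$$
The subspace $S_T$ is a function of $(X,Y,\omega)$, and so it is independent of $\xi$. The right side therefore equals $\mathbb E\dim S_T/m\le J/m$.

Lastly, the numbers $\langle p_t,Z\rangle$ are the differences of the martingale of conditional means of $\langle v,Z\rangle=1+\langle v,\xi\rangle$. This variable has variance $1/m$. □

**Lemma 4.5.** *If $e_{a,j-1}(T)\le0.45$, then $\Delta+(I^U+I^V)/m^2\ge c$.*

**Proof.** By (6) and Lemma 4.1(b), $\sum_t\mathbb E\|p_t\|^2\ge1/25$. Take the subspaces of Lemma 4.4, and let $\mathcal E$ be the union of the events

$$\dim S_T>m/100,\qquad\|Z\|>2,\qquad\mathrm{dist}(Z,S_T)<1/2,\qquad\max_t|\mathrm{tr}(V^\top V_t^*)|>m/2 .$$

The first has probability at most $100J/m$. The variable $\|Z\|^2$ has mean $2$ and variance at most $6/m$. Given $(X,Y,\omega)$ with $\dim S_T\le m/100$, the variable $\mathrm{dist}(Z,S_T)^2$ has mean at least $0.99$ and variance at most $6/m$. Chebyshev's inequality and Lemma 4.2(b) yield

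$$\mathbb P(\mathcal E)\le\frac{100J}m+\frac Cm+\frac{CI^V}{m^2}. \tag{9}$$

At any time $l$, the conditional mean of $\sum_{t>l}\|p_t\|^2$ is at most one. Hence
$$\mathbb E\Big(\sum_t\|p_t\|^2\Big)^2\le\sum_t\mathbb E\|p_t\|^4+2\sum_t\mathbb E\|p_t\|^2\le6 .$$
The contribution of $\mathcal E$ to $\sum_t\mathbb E\|p_t\|^2$ is thus at most $\sqrt{6\,\mathbb P(\mathcal E)}$.

Outside $\mathcal E$, conditions (i) and (iii) hold for every $t$, and

$$\|P_{S_t+\mathbb RZ}\,p_t\|^2=\|P_{S_t}p_t\|^2+\frac{\langle p_t,Z-P_{S_t}Z\rangle^2}{\mathrm{dist}(Z,S_t)^2}\le33\|P_{S_t}p_t\|^2+8\langle p_t,Z\rangle^2 .$$

If (ii) fails, the left side is at least $\frac34\|p_t\|^2$. If (iv) fails, then $\|p_t\|^2\le16\|D_t\|^2$. Consequently, outside $\mathcal E$,

$$\|p_t\|^2\le\|p_t\|^2\mathbf 1_{\mathcal C_t}+44\|P_{S_t}p_t\|^2+11\langle p_t,Z\rangle^2+16\|D_t\|^2 .$$

Summing and using Lemmas 4.2(a) and 4.4, we obtain

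$$\frac1{25}\le\sqrt{6\,\mathbb P(\mathcal E)}+\frac{4(I^U+1)}{\gamma mJ}+\frac{44J+11}m+128\Delta. \tag{10}$$

Take $J=\lceil10^{-8}m\rceil$. For large $m$, by (9), the terms of (10) which do not involve $\Delta$, $I^U$ or $I^V$ total less than $1/50$. Thus
$$\frac1{50}\le C\Big(\Delta+\frac{I^U}{m^2}+\sqrt{I^V/m^2}\Big),$$
which proves the lemma. □

These lemmas give the lower bound for the auxiliary problem.

**Theorem 4.1.** *There are absolute constants $c_1\in(0,1]$ and $C_1$ such that, if $g\ge2$ and $m\ge C_1\ln(2T)$, every protocol satisfying (5) has*

$$T+\frac B{rm^2}\ \ge\ c_1g .$$

**Proof.** Sum the inequality of Lemma 4.5 over the pairs given by Lemma 4.1(d). All the other delays and information costs are nonnegative. By Lemma 4.1(c),
$$r(T+1)+2B/m^2\ge c\,r(g-1)/12 .\qquad\square$$

## 5. The lower bound for stencil systems

The matrices of Section 4 are dense. To place them in a stencil matrix, we let a ribbon of $m$ grid lines run along the boundary between two rows of boxes and cross it repeatedly. Each visit to one side applies one orthogonal matrix.

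**Lemma 5.1.** *Every matrix in $O(m)$, $m\ge2$, is a product of $2m$ tridiagonal orthogonal matrices, which can be chosen as measurable functions of it.*

**Proof.** We use the parallel Givens elimination of Sameh and Kuck [19]. The entry $(i,j)$, $i>j$, is annihilated at stage $m-i+2j-1$ by a rotation of rows $i-1$ and $i$. The entries of these rows in earlier columns are already zero. Rotations of the same stage act on disjoint pairs of rows, so each stage is tridiagonal. After $2m-3$ stages the matrix is triangular and orthogonal, hence diagonal. Identity factors complete the product. □

**Lemma 5.2.** *Let $2\le m\le L$, $g\ge2$ and $6mg\le\min\{k,M\}/16$. In either case of Section 2, a solver with $T$ rounds and volume $B$ gives a deterministic two-processor protocol satisfying (5), with the same $T$ and $B$ and with*

$$r\ge\frac h{42mg}.$$

**Proof.** Group the boxes into slabs according to their index in the second coordinate. The first processor simulates the odd slabs, and the second simulates the even slabs. Put $\ell=6mg$.

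A *ribbon* is a sequence of layers $0,\dots,\ell$, with consecutive first coordinates and fixed coordinates $3,\dots,d$. Each layer consists of $m$ consecutive points in the second coordinate. Layer $0$ lies in an odd slab, next to its boundary with the following even slab. For $j=1,\dots,g$, ribbon $a$ makes the following steps, each of which carries a matrix $Q_i\in O(m)$ from layer $i-1$ to layer $i$:

- $2m$ straight steps, which carry the factors of $U_{a,j}$ given by Lemma 5.1, in order of application;
- $m$ steps which move the layer by one point towards the even slab, with $Q_i=I$;
- $2m$ straight steps, which carry the factors of $V_{a,j}$;
- $m$ steps which move the layer back, with $Q_i=I$.

The factors of $U_{a,j}$ join layers contained in the odd slab, and those of $V_{a,j}$ join layers contained in the even slab. Every nonzero entry of a $Q_i$ joins points at distance one. The number of disjoint ribbons which fit in the grid is at least

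$$r=\Big\lfloor\frac M{2L}\Big\rfloor\Big\lfloor\frac M{\ell+1}\Big\rfloor M^{d-2}\ge\frac M{3L}\cdot\frac M{14mg}\cdot M^{d-2}=\frac h{42mg}.$$

Let $\Psi$ be the matrix formed by all the blocks $Q_i$, and zero elsewhere. Then $\Psi^\top\Psi$ is a diagonal projector which does not depend on $(X,Y)$. Put

$$q=\frac{\sigma-1}{\sigma+1},\qquad A_0=\frac{I-q\Psi}{1+q}.$$

We have $\|A_0\|\le1$ and $\|A_0^{-1}\|\le\sigma$. In the general case take $A=A_0$. In the definite case take

$$A=A_0^\top A_0=\frac{I-q(\Psi+\Psi^\top)+q^2\Psi^\top\Psi}{(1+q)^2}.$$

Both are stencil matrices, and each processor can form its rows from its own input. Let $b$ equal $r^{-1/2}v_{a,0}$ on the first layer of ribbon $a$, and zero elsewhere. Then (2) holds. Since $\Psi^\top b=0$, in both cases there is a known $\lambda>0$ such that

$$x^*=\lambda\sqrt r\sum_{i=0}^\ell q^i\Psi^ib .$$

Thus $\|x^*\|^2\le\lambda^2r/(1-q^2)$, and $x^*$ equals $\lambda q^\ell v_{a,g}$ on the last layer of ribbon $a$.

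That layer belongs to the first processor. It divides its output there by $\lambda q^\ell$ and projects the result onto the unit ball, which defines $\hat v_a$. We have $1-q^2\ge1/\sigma$, $\ln(1/q)\le4/\sigma$ and $\ell\le k/16$. When the solver succeeds, it follows that

$$\frac1r\sum_a\|\hat v_a-v_{a,g}\|^2\le\frac{\varepsilon^2q^{-2\ell}}{1-q^2}\le\sigma\varepsilon^{3/2}\le\varepsilon^{1/2}\le0.01 .$$

When it fails, the left side is at most $4$. Its expectation is therefore at most $0.41$. Some fixed value of the random seed preserves this bound. □

We can now prove the main result.

**Theorem 5.1.** *There are absolute constants $c,C>0$ with the following property. Under the assumptions of Section 2, consider any solver with $T$ rounds and volume $B$, for the definite or for the general case, and let*

$$\mu=\min\Big\{L,\ \frac kT,\ \frac MT\Big\}.$$

*If $\mu\ge C\ln(2T)$, then*

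$$B\ \ge\ c\,h\,\mu .$$

**Proof.** With $c_1$ as in Theorem 4.1, take $g=\lceil2T/c_1\rceil$ and $m=\lfloor c_1\mu/300\rfloor$. Then $2\le g\le3T/c_1$, $m\le L$, and
$$6mg\le0.06\,\mu T\le\min\{k,M\}/16 .$$
If $C$ is large enough, we also have $m\ge C_1\ln(2T)$ and $m\ge c_1\mu/600$. Lemma 5.2 and Theorem 4.1 give

$$B\ge(c_1g-T)\,rm^2\ge\frac{c_1}2\,g\,r\,m^2\ge\frac{c_1}{84}\,hm\ge c\,h\,\mu .\qquad\square$$

## 6. Particular cases of the trade-off

In this section $M\ge k$, and $\kappa$ exceeds a sufficiently large constant.

### 6.1. A prescribed number of rounds

If $k/L\le T\le\sqrt k$, then $\mu=k/T\ge\sqrt k\ge C\ln(2T)$, and Theorem 5.1 gives (1). Let $B_{\min}(T)$ be the least volume of a solver with at most $T$ rounds.

**Corollary 6.1.** *If $C\max\{\ln(1/\varepsilon),\,k/L\}\le T\le\sqrt k$, then*

$$c\,\frac{hk}T\ \le\ B_{\min}(T)\ \le\ C\,w\,\frac{hk}T .$$

**Proof.** The lower bound is (1). For the upper bound, apply Theorem 3.1 with $s=\lceil C'k/T\rceil$, where $C'$ is large enough to give at most $T$ rounds. The hypothesis on $T$ ensures $s\le\min\{\sigma,L/4\}$, and $k/s\le T\le k/T$. □

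### 6.2. Messages of the size of one halo

An ordinary product with $A$ exchanges $O(h)$ words. Let $T_{\min}$ be the least number of rounds of a solver which sends at most $C_2wh$ bits in each round, where $C_2$ is a sufficiently large constant.

**Corollary 6.2.** *If $L\ge4\sqrt k$ and $\ln(1/\varepsilon)\le\sigma$, then*

$$c\,\frac{\sqrt k}w\ \le\ T_{\min}\ \le\ C\sqrt k .$$

*In particular, if $n$ and $1/\varepsilon$ are bounded by a fixed power of $\kappa$, then $T_{\min}$ is $\kappa^{1/4}$ in the definite case and $\kappa^{1/2}$ in the general case, up to powers of $\ln\kappa$.*

**Proof.** Apply Theorem 3.1 with $s=\lfloor\sqrt k\rfloor$, and spread its first and last rounds over $O(s)$ rounds each. This gives the upper bound. Conversely, if $T\le\sqrt k$, then $\mu\ge\sqrt k$, and Theorem 5.1 gives $C_2whT\ge ch\sqrt k$. □

### 6.3. The *s*-step methods

The *s*-Conjugate Gradient method of [1] covers the definite case. The *s*-Normal Equation and *s*-Minimal Error methods in [2] cover the general case. Table 1 compares their halo traffic, in exact arithmetic, with the bounds obtained here.

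**Table 1.** Communication costs for $C\ln k\le s\le\min\{\sigma,L/4\}$.

| Method | Rounds | Volume |
|---|---|---|
| Classical gradient method | $O(k)$ | $O(hk)$ words |
| *s*-step variant with deep halos | $O(k/s)$ | $O(hk)$ words |
| Algorithm 3.1 | $O(k/s)$ | $O(hs+hk/s)$ words |
| Any solver, worst case | at most $k/s$ | $\Omega(hs)$ bits |

For $s\ge\sqrt k$, the essential communication is thus a single exchange of the coefficients in a halo of depth $s$. Its repetition for the vectors, as in the *s*-step methods, can be avoided by means of local solves.

## 7. Conclusions and future work

We have obtained a trade-off between rounds and volume for stencil systems which makes no assumption on the operations performed by the solver. In the range of Corollary 6.1, the optimal product of rounds and volume is the halo size times the classical iteration bound, up to the word length. Under the hypotheses of Corollary 6.2, the best number of rounds with ordinary halo messages is about the square root of that iteration bound. Both statements cover definite and general nonsingular matrices.

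The lower bound is a worst case over the coefficients. It says nothing against faster methods for special operators, such as multigrid for the Laplacian. The upper bound counts communication only, and it uses exact local solves and a known bound on the condition number.

Two questions remain open here. The first is whether the factor $w$ between the bounds can be removed. The second concerns $T>\sqrt k$, where our lower bound keeps decreasing while the volume of Algorithm 3.1 does not. We have not proved that $h\sqrt k$ bits are necessary when the number of rounds is unrestricted.

## References

[1] A.T. Chronopoulos, C.W. Gear, s-step iterative methods for symmetric linear systems, Journal of Computational and Applied Mathematics 25 (1989) 153–168.

[2] J.A. Alvarez-Dios, J.C. Cabaleiro, G. Casal, A generalization of s-step variants of gradient methods, Journal of Computational and Applied Mathematics 236 (2012) 2938–2953.

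[3] J. Demmel, M. Hoemmen, M. Mohiyuddin, K. Yelick, Avoiding communication in sparse matrix computations, in: IEEE International Parallel and Distributed Processing Symposium, 2008.

[4] G. Ballard, J. Demmel, O. Holtz, O. Schwartz, Minimizing communication in numerical linear algebra, SIAM Journal on Matrix Analysis and Applications 32 (2011) 866–901.

[5] E. Solomonik, E. Carson, N. Knight, J. Demmel, Trade-offs between synchronization, communication, and computation in parallel linear algebra computations, ACM Transactions on Parallel Computing 3 (2016).

[6] M. Dereziński, E.N. Epperly, R.A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842, 2026.

[7] O. Shamir, A simple complexity lower bound for solving $Ax=b$, arXiv:2609.10874, 2026.

[8] Y. Arjevani, O. Shamir, Communication complexity of distributed convex learning and optimization, in: Advances in Neural Information Processing Systems 28, 2015.

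[9] N. Nisan, A. Wigderson, Rounds in communication complexity revisited, SIAM Journal on Computing 22 (1993) 211–219.

[10] Y. Polyanskiy, Y. Wu, Information Theory: From Coding to Learning, Cambridge University Press, 2025.

[11] E.S. Meckes, The Random Matrix Theory of the Classical Compact Groups, Cambridge University Press, 2019.

[12] M. Dryja, O.B. Widlund, Domain decomposition algorithms with small overlap, SIAM Journal on Scientific Computing 15 (1994) 604–620.

[13] A. Toselli, O. Widlund, Domain Decomposition Methods: Algorithms and Theory, Springer, 2005.

[14] S. Shin, V.M. Zavala, M. Anitescu, Decentralized schemes with overlap for solving graph-structured optimization problems, IEEE Transactions on Control of Network Systems 7 (2020) 1225–1236.

[15] H.L. Cycon, R.G. Froese, W. Kirsch, B. Simon, Schrödinger Operators, Springer, 1987.

[16] M. Braverman, A. Rao, Information equals amortized communication, IEEE Transactions on Information Theory 60 (2014) 6058–6069.

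[17] R. Eldan, Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation, Probability Theory and Related Fields 176 (2020) 737–755.

[18] A. El Alaoui, A. Montanari, An information-theoretic view of stochastic localization, IEEE Transactions on Information Theory 68 (2022) 7423–7426.

[19] A.H. Sameh, D.J. Kuck, On stable parallel linear system solvers, Journal of the ACM 25 (1978) 81–91.
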